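# Optimal training sequences for tracking a correlated random-walk channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a trace problem and a determinant problem for the Kalman filter. A channel in $\mathbb C^n$ performs a random walk with positive definite increment covariance $W$, and one pilot vector is sent per time step, in white noise. We prove two inequalities relating the error covariance, the information rate, and the pilot covariance of an arbitrary training sequence. Both become equalities for a sum of $n$ tones whose frequencies are the equilibrium positions of $n$ charges on a circle. This solves the determinant problem for every $W$ and every power $P$: the optimal rate is $2\operatorname{arsinh}(\frac12\sqrt{P\operatorname{tr}W})$. It solves the trace problem for every weight in the high-power limit, and for the weight $W$ at every power. For other weights commuting with $W$, it minimizes the mean of the filtering and prediction errors to within a factor $\sqrt2$.

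In contrast to the static case, training along eigenvectors is generally suboptimal. It never solves the determinant problem when $n\ge2$ and the smallest eigenvalue of $W$ is simple. For stationary Gauss–Markov channels, the tones give the optimal rate and error floor asymptotically in slow fading. They are exactly optimal at every fading rate and power when $W$ is a multiple of the identity.

*AMS classification:* 93E11; 15A45; 94A15

*Keywords:* Training sequence; Kalman filter; Trace; Determinant; Sensor scheduling; Electrostatic equilibrium

## 1. Introduction

A training sequence $s_1,s_2,\ldots\in\mathbb C^n$ determines matrices $C_t$ and $M_t$ through the Kalman recursion

$$C_t=(M_t^{-1}+s_ts_t^*)^{-1},\qquad M_{t+1}=\alpha C_t+W. \tag{1.1}$$

Here $W\succ0$ and $0<\alpha\le1$. The initial matrix $M_1$ is a positive multiple of $W$, equal to $W/(1-\alpha)$ when $\alpha<1$. Our main case is the random walk, $\alpha=1$. Write $\langle x\rangle_T=T^{-1}\sum_{t=1}^Tx_t$. Given a weight $B\succ0$ and a power $P>0$, the *trace problem* is

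$$\min\ \limsup_T\ \operatorname{tr}(B\langle C\rangle_T)\quad\text{subject to}\quad\limsup_T\,\langle\|s\|^2\rangle_T\le P. \tag{1.2}$$

Put $\rho_t=s_t^*M_ts_t$ and $r_t=\log(1+\rho_t)=\log\det(M_tC_t^{-1})$. The *determinant problem* is

$$\max\ \liminf_T\ \langle r\rangle_T\quad\text{subject to}\quad\limsup_T\,\langle\|s\|^2\rangle_T\le P. \tag{1.3}$$

Hager, Liu and Wong [6] studied the corresponding two problems for a channel that stays constant during training. In both, there is an optimal design aligned with the eigenvectors of the channel correlation, with powers given by water filling; see also [7,8]. For a moving channel, Noh, Zoltowski, Sung and Love [12] minimize the error one step at a time, and their pilots are again eigenvectors.

If pilots are restricted to eigenvectors, (1.2) becomes a sensor scheduling problem. Known results include a continuous-time bound approached by arbitrarily fast switching [10], and optimal policies for a single scalar process with observation costs [4]. With noiseless measurements of a random walk, it is the periodic scheduling problem of [1,2], whose square-root lower bound usually cannot be attained. We know of no earlier exact solution of (1.2) or (1.3) for a general correlation matrix.

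We show that, for $\alpha=1$, the combinatorial difficulty in (1.3) disappears when the pilots mix the eigenvectors. Let $w_j$ and $u_j$ be the eigenvalues and orthonormal eigenvectors of $W$, and let $\tau=\operatorname{tr}W$. An optimal sequence is

$$s_t=\sqrt{P/\tau}\,\sum_{j=1}^n\sqrt{w_j}\,e^{i\theta_jt}u_j,\qquad\text{where}\quad\sum_{k\ne j}w_k\cot\frac{\theta_j-\theta_k}{2}=0\ \text{ for all }j. \tag{1.4}$$

The same construction determines, up to its boundary, the set of all achievable error covariances. It also solves (1.2) in the cases listed in Theorem 6.1.

Some ingredients have precedents. Modulation by alternating signs or roots of unity is used in the feedback codes of Ozarow [13] and Kramer [9]. The energy argument in Lemma 4.1 goes back to Stieltjes [14, §6.7]. Matrices like our cotangent matrix occur in work on Hilbert's inequality [11] and, for equally spaced points, in [3]. The new step is that an equilibrium of unequal charges yields an exact solution of (1.1), and that this solution meets bounds valid for every training sequence.

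Section 2 describes applications. Section 3 proves the bounds, and Section 4 constructs sequences attaining them. Sections 5 and 6 treat the determinant and trace problems, and Section 7 treats $\alpha<1$. Section 8 compares the solutions with eigenvector training.

## 2. Applications

### 2.1. Tracking a multiple antenna channel

A transmitter with $n$ antennas sends one pilot per packet. The channel and the observations satisfy

$$h_{t+1}=\sqrt\alpha\,h_t+\xi_t,\qquad y_t=s_t^*h_t+e_t,$$

where $h_1$, the $\xi_t$, and the $e_t$ are independent circular Gaussians with covariances $M_1$, $W$, and $1$. The matrix $W$ is proportional to the antenna correlation $R$.

The matrices $M_t$ and $C_t$ are the error covariances before and after $y_t$ is observed. The weight $B=I$ gives the usual mean square error, and $B=R^{-1}$ gives the criterion of [6]. The weight $B=R$ gives the mean square inner product of the error with an independent channel of the same correlation. The sum $r_1+\cdots+r_T$ is the log determinant of the covariance of $(y_1,\ldots,y_T)$, which is the mutual information between the channel and the observations.

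### 2.2. Remote estimation with feedback

Suppose a sensor observes $h_t$, knows the receiver's prediction $\hat h_t$ through feedback, and sends $s_t^*(h_t-\hat h_t)$ over a scalar complex Gaussian channel. The errors again obey (1.1), and the transmitted power is $\rho_t$. An average power bound $\rho$ limits the average of $r_t$ to $\log(1+\rho)$. For $\alpha=1$, Theorem 6.1(a) therefore gives the best encoder of this form for every weight and every power.

## 3. Bounds for arbitrary training sequences

For $X\succ0$, define

$$\Gamma(X)=\operatorname{tr}(X^{1/2}WX^{1/2})^{1/2},\qquad H_X=X^{-1/2}(X^{1/2}WX^{1/2})^{1/2}X^{-1/2}.$$

Then $H_XXH_X=W$ and $\operatorname{tr}(H_XX)=\operatorname{tr}(H_X^{-1}W)=\Gamma(X)$. Also put

$$\bar L_T=\frac{2\alpha\langle C\rangle_T+W}{1+\alpha}.$$

**Theorem 3.1.** *Let $0<\alpha\le1$ and $G,H\succ0$. There is a constant $c$, independent of $T$ and of the training sequence, such that*

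$$2\operatorname{tr}(GW)-\operatorname{tr}(GWG\bar L_T)\le n(1-\alpha)+\Big\langle\frac{2\alpha\rho}{1+\alpha+\rho}\Big\rangle_T+\frac cT, \tag{3.1}$$

$$4\sinh(\langle r\rangle_T/2)\le\operatorname{tr}(H\langle ss^*\rangle_T)+\operatorname{tr}(H^{-1}W)+\frac cT. \tag{3.2}$$

**Proof.** Let $v_t=M_ts_t/\sqrt{1+\rho_t}$. By the Sherman–Morrison formula,

$$M_t-C_t=v_tv_t^*,\qquad s_t^*v_t=2\sinh(r_t/2). \tag{3.3}$$

Since $M_{t+1}-C_t\preceq W$, we have

$$\langle vv^*\rangle_T\preceq W+M_1/T. \tag{3.4}$$

Averaging the inequality $2s_t^*v_t\le s_t^*Hs_t+v_t^*H^{-1}v_t$ and using the convexity of $\sinh$ on $[0,\infty)$ gives (3.2).

For (3.1), the change of coordinates $h\mapsto G^{1/2}h$, $s\mapsto G^{-1/2}s$ preserves $\rho_t$ and lets us assume $G=I$. Put $L_t=(M_t+\alpha C_t)/(1+\alpha)$. By (3.3),

$$L_ts_t=\frac{1+\alpha+\rho_t}{(1+\alpha)\sqrt{1+\rho_t}}\,v_t,\qquad\text{so}\qquad v_t^*L_t^{-1}v_t=\frac{(1+\alpha)\rho_t}{1+\alpha+\rho_t}.$$

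Moreover,

$$M_t+M_{t+1}=(1+\alpha)L_t+W,\qquad M_t-M_{t+1}=(1-\alpha)L_t+\frac{2\alpha}{1+\alpha}v_tv_t^*-W.$$

Define $\Phi(M)=\|M-(1+\alpha)I-W/2\|_F^2/(1+\alpha)$. Since $L_t^2-2L_t\succeq-I$ and $L_t-2I\succeq-L_t^{-1}$,

$$\begin{aligned}\Phi(M_t)-\Phi(M_{t+1})&=\operatorname{tr}\big[(M_t-M_{t+1})(L_t-2I)\big]\\&\ge-n(1-\alpha)-\frac{2\alpha\rho_t}{1+\alpha+\rho_t}+2\operatorname{tr}W-\operatorname{tr}(WL_t).\end{aligned}$$

The average of the left side is at most $\Phi(M_1)/T$. Since $\langle L\rangle_T\preceq\bar L_T+M_1/T$, this proves (3.1). □

Because $c$ does not depend on the pilots, the bounds also hold in expectation for pilots chosen from past observations.

Let $\underline r$ and $\bar r$ be the lower and upper limits of $\langle r\rangle_T$.

**Corollary 3.2.** *Let $\alpha=1$. If $\langle C\rangle_T\preceq C+o(1)$ and $\langle ss^*\rangle_T\preceq\Sigma+o(1)$, where $\Sigma\succ0$, then*

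$$\operatorname{tr}\big[W(2C+W)^{-1}\big]\le\tanh(\underline r/2),\qquad2\sinh(\bar r/2)\le\Gamma(\Sigma). \tag{3.5}$$

*Each inequality requires only the hypothesis on the matrix appearing in it.*

**Proof.** We have $\rho_t/(2+\rho_t)=\tanh(r_t/2)$, which is concave in $r_t\ge0$. Take $G=(C+W/2)^{-1}$ in (3.1) and $H=H_\Sigma$ in (3.2). □

**Corollary 3.3.** *If the right side of (3.1) has upper limit at most $\kappa>0$, then*

$$\liminf_T\operatorname{tr}(B\bar L_T)\ge\Gamma(B)^2/\kappa.$$

**Proof.** Take $G=\gamma H_B^{-1}$ with $\gamma=\kappa/\Gamma(B)$. Then $GWG=\gamma^2B$ and $\operatorname{tr}(GW)=\kappa$. □

## 4. The optimal frequencies

We need an existence lemma for the frequencies and a standard stability property of (1.1).

**Lemma 4.1.** *For any charges $q_1,\ldots,q_n>0$, there are unique angles $0=\theta_1<\cdots<\theta_n<2\pi$ such that*

$$\sum_{k\ne j}q_k\cot\frac{\theta_j-\theta_k}2=0,\qquad1\le j\le n. \tag{4.1}$$

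**Proof.** On the indicated simplex, the energy

$$-\sum_{j<k}q_jq_k\log\sin\frac{\theta_k-\theta_j}2 \tag{4.2}$$

is strictly convex and tends to infinity at the boundary. It has exactly one critical point, characterized by (4.1) for $j\ge2$. The left sides of (4.1), multiplied by $q_j$, sum to zero, so the equation for $j=1$ follows. □

**Lemma 4.2.** *Suppose that, for a given training sequence, (1.1) has a bounded positive definite solution $\hat M_t,\hat C_t$. For any other positive definite initial value, $C_t-\hat C_t\to0$ and $r_t-\hat r_t\to0$.*

**Proof.** Since $W\succ0$, there is an $\eta<1$ with $\alpha\hat C_t=\hat M_{t+1}-W\preceq\eta\hat M_{t+1}$ for all $t$. Suppose $\beta_-\hat M_t\preceq M_t\preceq\beta_+\hat M_t$, where $0<\beta_-\le1\le\beta_+$. Then $\beta_-\hat C_t\preceq C_t\preceq\beta_+\hat C_t$. Hence the bounds on $M_t$ hold at time $t+1$ with $\beta_\pm$ replaced by $1+\eta(\beta_\pm-1)$. Both factors tend to $1$. □

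**Theorem 4.3.** *Let $\alpha=1$, and let $L\succ0$ satisfy $\sigma:=\frac12\operatorname{tr}(WL^{-1})<1$. Choose an invertible $X$ with $L=XX^*$ and $W=X\operatorname{diag}(q)X^*$, and let $\theta$ satisfy (4.1). For the sequence*

$$s_t=\frac{(X^*)^{-1}}{\sqrt{1-\sigma^2}}\big(\sqrt{q_1}\,e^{i\theta_1t},\ldots,\sqrt{q_n}\,e^{i\theta_nt}\big)^{\mathsf T}, \tag{4.3}$$

*we have*

$$\langle C\rangle_T\to L-\frac W2,\qquad\langle ss^*\rangle_T\to\frac{L^{-1}WL^{-1}}{1-\sigma^2},\qquad r_t\to2\operatorname{artanh}\sigma. \tag{4.4}$$

*For these limits, both inequalities in (3.5) are equalities.*

**Proof.** After the change of coordinates $h\mapsto X^{-1}h$, $s\mapsto X^*s$, we may assume that $L=I$ and $W=\operatorname{diag}(q)$. Let $v=(\sqrt{q_j})_j$, so that $\|v\|^2=2\sigma$, and let $U=\operatorname{diag}(e^{i\theta_j})$. Define a Hermitian matrix $A$ by

$$A_{jj}=0,\qquad A_{jk}=\frac i2\sqrt{q_jq_k}\,\cot\frac{\theta_j-\theta_k}2\quad(j\ne k),$$

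and put

$$M=I+A+\tfrac12vv^*,\qquad N=I+A-\tfrac12vv^*.$$

First,

$$N+W=UMU^*. \tag{4.5}$$

Both sides have diagonal entries $1+q_j/2$. Off the diagonal, (4.5) is the identity $i\cot(\varphi/2)-1=e^{i\varphi}\big(i\cot(\varphi/2)+1\big)$ with $\varphi=\theta_j-\theta_k$.

Next, (4.1) says that $Av=0$. Therefore $Mv=(1+\sigma)v$ and $Nv=(1-\sigma)v$, while $M$ and $N$ agree on the invariant subspace $v^\perp$.

We claim that $N\succ0$. Otherwise its smallest eigenvalue $\lambda$ is nonpositive. Since $1-\sigma>0$, a corresponding eigenvector lies in $v^\perp$, so $\lambda$ is also an eigenvalue of $M$. But (4.5) and $W\succ0$ show that every eigenvalue of $M$ exceeds $\lambda$. This proves the claim, and $M\succ0$ follows.

Comparing inverses on $v$ and on $v^\perp$ gives

$$N^{-1}-M^{-1}=\Big(\frac1{1-\sigma}-\frac1{1+\sigma}\Big)\frac{vv^*}{2\sigma}=ss^*,\qquad s=\frac v{\sqrt{1-\sigma^2}}.$$

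Together with (4.5), this shows that $\hat M_t=U^tMU^{-t}$ and $\hat C_t=U^tNU^{-t}$ solve (1.1) for $s_t=U^ts$. Along this solution, $1+\hat\rho_t=(1+\sigma)/(1-\sigma)$. The frequencies are distinct, so time averaging removes the off-diagonal entries of $\hat C_t$ and $s_ts_t^*$. Lemma 4.2 now gives (4.4).

Return to the original coordinates, and call the limits $C$, $\Sigma$, and $r$. Then $\operatorname{tr}[W(2C+W)^{-1}]=\sigma=\tanh(r/2)$. Since $\Sigma W=(L^{-1}W)^2/(1-\sigma^2)$, we also have $\Gamma(\Sigma)=2\sigma/\sqrt{1-\sigma^2}=2\sinh(r/2)$. □

We call (4.3) an *equilibrium sequence*. If $L$ commutes with $W$, we take $X$ to be a unitary matrix times a diagonal matrix, and then $\|s_t\|$ is constant.

**Corollary 4.4.** *Let $\alpha=1$. Every limit $C$ of $\langle C\rangle_T$ satisfies $\operatorname{tr}[W(2C+W)^{-1}]\le1$. Every $C\succeq0$ satisfying the strict inequality is the limit for an equilibrium sequence.*

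**Proof.** Use Corollary 3.2, and Theorem 4.3 with $L=C+W/2$. □

## 5. Solution of the determinant problem

**Theorem 5.1.** *Let $\alpha=1$.*

*(a) For any $\Sigma\succ0$, the largest information rate subject to $\langle ss^*\rangle_T\preceq\Sigma+o(1)$ is $2\operatorname{arsinh}(\Gamma(\Sigma)/2)$. An equilibrium sequence attains it.*

*(b) The sequence (1.4) solves (1.3), and the optimal value is*

$$r^\star=2\operatorname{arsinh}\big(\tfrac12\sqrt{P\tau}\big).$$

**Proof.** The upper bound in (a) is (3.5). Define $\sigma\in(0,1)$ by $2\sigma/\sqrt{1-\sigma^2}=\Gamma(\Sigma)$, and let $L=H_\Sigma/\sqrt{1-\sigma^2}$. Then $\operatorname{tr}(WL^{-1})=2\sigma$ and $L^{-1}WL^{-1}=(1-\sigma^2)\Sigma$. Theorem 4.3 gives attainment.

For (b), taking $H=\sqrt{\tau/P}\,I$ in (3.2) gives $\bar r\le r^\star$ for every feasible sequence. Now apply (a) to $\Sigma=PW/\tau$, for which $\Gamma(\Sigma)=\sqrt{P\tau}$. Here $L$ is a multiple of $I$, the charges are proportional to the $w_j$, and (4.3) becomes (1.4). □

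The solution involves no water filling: each mode receives power in proportion to its eigenvalue. The frequencies do not depend on $P$, and every ordering of the modes around the circle gives an optimal sequence.

The solution also covers several receive antennas with Kronecker correlation and spatially colored, temporally white interference. Whitening the interference and diagonalizing the receive correlation produces independent channels whose increment covariances are multiples of $W$. Since (1.4) depends only on $P$ and $W/\tau$, it is optimal for all of them at once.

## 6. Solution of the trace problem

Let $\omega_1,\ldots,\omega_n$ be the eigenvalues of $BW$, so that $\Gamma(B)=\sum_j\sqrt{\omega_j}$. The *error floor* is the limit of the optimal value of (1.2) as $P\to\infty$.

**Theorem 6.1.** *Let $\alpha=1$.*

*(a) For any $B\succ0$ and $r>0$, the least cost in (1.2), with the power constraint replaced by $\bar r\le r$, is*

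$$\tfrac12\Gamma(B)^2\coth(r/2)-\tfrac12\operatorname{tr}(BW).$$

*An equilibrium sequence attains it.*

*(b) For any $B\succ0$, the error floor is $\sum_{j<k}\sqrt{\omega_j\omega_k}$.*

*(c) If $B=W$, then (1.4) solves (1.2) at every power, with value*

$$\tfrac12\tau^2\sqrt{1+4/(P\tau)}-\tfrac12\operatorname{tr}W^2.$$

**Proof.** Let $\sigma=\tanh(r/2)$. Corollary 3.3 with $\kappa=2\sigma$ gives the lower bound in (a). Theorem 4.3 with $L=\Gamma(B)H_B/(2\sigma)$ attains it, using finite power.

For (b), the lower bound follows by taking $\kappa=2$, and the upper bound by letting $r\to\infty$ in (a).

For (c), every feasible sequence has $\bar r\le r^\star$. Since $H_W=I$, the sequence constructed in (a) for $r=r^\star$ is (1.4). □

Now let $B$ be any weight commuting with $W$, and work in a common eigenbasis. An *error profile* of a sequence is a limit point $\mu\in\mathbb R^n$ of the diagonal of $\langle C\rangle_T+W/2$. This matrix is the mean of the filtering and one-step prediction errors. Define

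$$a(\mu)=\sum_j\frac{w_j}{P\mu_j^2},\qquad b(\mu)=\sum_j\frac{w_j}{2\mu_j},$$

and consider the convex program

$$\min_{\mu>0}\ \sum_jB_{jj}\mu_j\quad\text{subject to}\quad a(\mu)+b(\mu)^2\le1. \tag{6.1}$$

**Theorem 6.2.** *Let $\alpha=1$ and $BW=WB$. Every feasible point of (6.1) is the error profile of an equilibrium sequence with $\|s_t\|^2\le P$ for all $t$. For any sequence feasible in (1.2), the value of (6.1) is at most*

$$\sqrt{1+\min\Big\{1,\ \frac{P\tau}4,\ \frac4{P\min_jw_j}\Big\}}\ \cdot\ \liminf_T\operatorname{tr}\big[B(\langle C\rangle_T+W/2)\big].$$

*The factor is at most $\sqrt2$, and tends to $1$ as $P\to0$ or $P\to\infty$.*

**Proof.** Theorem 4.3 with $L=\operatorname{diag}(\mu)$ has $\sigma=b<1$ and constant power $Pa/(1-b^2)\le P$. This proves the first assertion.

Now let $\mu$ be an error profile of a feasible sequence, taken along a subsequence realizing the lower limit, which we may assume finite. Taking $G=\operatorname{diag}(\mu)^{-1}$ in (3.1) gives $b\le1$. With $K_t=C_t+W/2$, we have

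$$C_t^{-1}-M_{t+1}^{-1}=(C_t+C_tW^{-1}C_t)^{-1}\succeq(K_tW^{-1}K_t)^{-1}.$$

The trace of the last matrix is $\sum_jw_j(K_t^{-2})_{jj}\ge\sum_jw_j/(K_t)_{jj}^2$. Since $\|s_t\|^2=\operatorname{tr}(C_t^{-1}-M_t^{-1})$, summation over $t$ and Jensen's inequality give $a\le1$.

Thus $a+b^2\le1+\min\{a,b^2\}$. The Cauchy–Schwarz inequality gives $b^2\le P\tau a/4$, and directly $a\le4b^2/(P\min_jw_j)$. Since $\sqrt{a+b^2}\,\mu$ is feasible in (6.1), the result follows. □

## 7. Stationary channels

**Theorem 7.1.** *Let $0<\alpha<1$.*

*(a) The value of (1.3) is at most $r^\star$, and (1.4) has rate at least $r^\star-n\log(1/\alpha)$.*

*(b) The error floor lies between*

$$\frac1{2\alpha}\left(\frac{(1+\alpha)\Gamma(B)^2}{2\alpha+n(1-\alpha)}-\operatorname{tr}(BW)\right)\quad\text{and}\quad\sum_{j<k}\sqrt{\omega_j\omega_k}.$$

*It equals the lower bound when $n=2$, $\omega_1\ge\omega_2$, and $\sqrt{\omega_2/\omega_1}>(1-\alpha)/(1+\alpha)$.*

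**Proof.** The upper bound in (a) follows from (3.2). The lower bound in (b) is Corollary 3.3 with $\kappa=2\alpha+n(1-\alpha)$.

For fixed pilots and fixed $M_1$, let $C_t'$ solve the recursion with $\alpha$ replaced by $1$. Induction gives $C_t\preceq C_t'$, which proves the upper bound in (b). For the sequence (1.4), the $M_t$ and their inverses are bounded, so

$$\sum_{t\le T}r_t=\sum_{t\le T}\log\det(\alpha I+W^{1/2}C_t^{-1}W^{1/2})+O(1).$$

Each term is at least $n\log\alpha+\log\det(I+W^{1/2}(C_t')^{-1}W^{1/2})$. The same identity for the random walk completes (a).

For the last assertion, choose coordinates with $B=I$ and $W=\operatorname{diag}(\omega_1,\omega_2)$. Let $L=\Gamma(B)W^{1/2}/(2\sigma)$. For $\sigma<1$ close to $1$, the hypothesis allows us to define $v\in\mathbb R^2$ by

$$v_j^2=\frac{1+\alpha}{2\alpha}\big(\omega_j-(1-\alpha)L_{jj}\big).$$

Put $N=L-vv^*/(1+\alpha)$ and $M=N+vv^*$. Since $v^*L^{-1}v/(1+\alpha)=(\sigma-1+\alpha)/\alpha<1$, we have $N\succ0$. Hence $N^{-1}-M^{-1}=ss^*$ for some $s$.

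Comparing entries gives $\alpha N+W=UMU^*$ with $U=\operatorname{diag}(1,-1)$. By Lemma 4.2, the pilots $U^ts$ have cost $\operatorname{tr}N=((1+\alpha)\operatorname{tr}L-\operatorname{tr}W)/(2\alpha)$. Let $\sigma\to1$. □

If $n\ge2$ and $W=(1-\alpha)R$, with $R$, $B$, and $P$ fixed, then in both parts the ratio of the bounds tends to $1$ as $\alpha\to1$. For uncorrelated antennas, no limit is needed.

**Theorem 7.2.** *Let $0<\alpha<1$, and let $W$ be a multiple of $I$. At every power, (1.4) solves both (1.2) with $B=I$ and (1.3).*

**Proof.** Rescale so that $M_1=I$ and $W=(1-\alpha)I$. On $[1,\infty)$, the function $f(x)=x/(\alpha+(1-\alpha)x)$ is increasing and concave, and $g(x)=x-f(x)$ is convex with $g'>0$. With $J_t=C_t^{-1}$ and $J_0=I$, the recursion reads

$$J_t=f(J_{t-1})+s_ts_t^*\succeq I.$$

Up to $O(1/T)$, both problems minimize $\langle\operatorname{tr}\phi(J)\rangle_T$ for a decreasing convex function $\phi$. This function is $1/x$ in (1.2) and $-\log(\alpha+(1-\alpha)x)$ in (1.3).

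Equal charges are equally spaced, so (1.4) cycles through an orthogonal basis. By Lemma 4.2, its $J_t$ has limiting eigenvalues $x_1^\star\le\cdots\le x_n^\star$ determined by

$$x_j^\star=f(x_{j+1}^\star)\quad(j<n),\qquad\sum_jg(x_j^\star)=P.$$

These equations have a unique solution in $[1,\infty)^n$, which depends continuously on $P$.

For an arbitrary feasible sequence, continuity lets us assume $\langle\|s\|^2\rangle_T\le P$. Let $x_j$ be the average over $1\le t\le T$ of the $j$th smallest eigenvalue of $J_t$. Rank-one interlacing, the trace of the recursion, Jensen's inequality, and $J_T\succeq J_0$ give

$$x_j\le f(x_{j+1}),\qquad\sum_jg(x_j)\le P,\qquad\langle\operatorname{tr}\phi(J)\rangle_T\ge\sum_j\phi(x_j).$$

By the second inequality there is a largest $k$ with $x_k\le x_k^\star$. By the first, $x_j\le x_j^\star$ for all $j\le k$. The positive numbers $\gamma_j=-\phi'(x_j^\star)/g'(x_j^\star)$ are nonincreasing. Hence, for every $j$,

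$$\begin{aligned}\phi(x_j)-\phi(x_j^\star)&\ge-\gamma_jg'(x_j^\star)(x_j-x_j^\star)\\&\ge-\gamma_kg'(x_j^\star)(x_j-x_j^\star)\ge-\gamma_k\big(g(x_j)-g(x_j^\star)\big).\end{aligned}$$

Summing gives $\sum_j\phi(x_j)\ge\sum_j\phi(x_j^\star)$. □

## 8. Solution comparison and computation

In this section $\alpha=1$. An *eigenvector schedule* is a sequence in which each $s_t$ is a multiple of a member $u_{j_t}$ of one fixed orthonormal eigenbasis of $W$. In that basis all the matrices in (1.1) are diagonal. We denote their entries by $M_t(j)$ and $C_t(j)$.

**Theorem 8.1.** *Some eigenvector schedule solves (1.3) if and only if the numbers $d_j=\tau/w_j$ are integers and $\mathbb Z$ can be partitioned into $n$ residue classes with moduli $d_1,\ldots,d_n$. This is impossible when $n\ge2$ and the smallest eigenvalue of $W$ is simple.*

**Proof.** Given a partition, probe mode $j$ with power $P$ on the $j$th class. Each mode gains variance $d_jw_j=\tau$ between probes, so $r_t\to r^\star$ by the scalar case of Theorem 4.3.

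Conversely, consider an optimal schedule. Put $\eta=\sqrt{\tau/P}$ and

$$\Delta_t=\frac{\|\eta s_t-v_t\|^2}\eta+\Big[4\sinh\frac{r_t}2-4\sinh\frac{r^\star}2-2(r_t-r^\star)\cosh\frac{r^\star}2\Big].$$

Both terms are nonnegative, and (3.3)–(3.4) imply $\langle\Delta\rangle_T\to0$. So for any $\ell$ and $\delta>0$, there is a window of $\ell$ consecutive times on which $\Delta_t<\delta$.

As $\Delta_t\to0$, we have $r_t\to r^\star$, $\|s_t\|^2\to P$, and $\|v_t\|^2\to\tau$. Consequently

$$M_t(j_t)\to m:=(e^{r^\star}-1)/P,\qquad C_t(j_t)\to m-\tau.$$

If $t<t'$ are consecutive probes of mode $j$ in the window, then $(t'-t)w_j=M_{t'}(j)-C_t(j)$ is close to $\tau$. Since $t'-t$ is an integer, a sufficiently small $\delta$ forces $t'-t=d_j$.

Thus mode $j$ is probed at most $1+\ell/d_j$ times in the window. There are $\ell$ probes in all and $\sum_j1/d_j=1$, so it is probed at least $\ell/d_j-n$ times. For large $\ell$, each $d_j$ is therefore an integer, and mode $j$ occupies all but at most $n+1$ points of one residue class in the window. Two intersecting classes would share more than $2n+2$ points of a long window, which is impossible. The classes are disjoint and their densities sum to $1$, so they partition $\mathbb Z$.

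The last assertion is the classical Mirsky–Newman argument. A partition with residues $0\le c_j<d_j$ gives $\sum_jz^{c_j}/(1-z^{d_j})=1/(1-z)$. If the largest modulus $d>1$ occurs only once, then only the left side has a pole at $e^{2\pi i/d}$. □

The next comparison holds mode by mode at every power. It includes the greedy eigenvector rule of [12] applied to (1.1).

**Theorem 8.2.** *Every error profile of an eigenvector schedule with $\|s_t\|^2\le P$ for all $t$ is also the error profile of an equilibrium sequence satisfying the same constraint.*

**Proof.** Let $\mu$ be the profile, and take all limits along its defining subsequence. Put $x_{tj}=M_t(j)-C_t(j)$ and $\lambda_{tj}=(M_t(j)+C_t(j))/2$. At each time at most one $x_{tj}$ is nonzero, and the constraint $1/C_t(j)-1/M_t(j)\le P$ can be written as

$$\frac1P\sum_j\frac{x_{tj}}{\lambda_{tj}^2}+\Big(\sum_j\frac{x_{tj}}{2\lambda_{tj}}\Big)^2\le1. \tag{8.1}$$

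Fix $j$ and $k\in\{1,2\}$, and let $\psi(x)=(k+1)x-kx^2/(2\mu_j)$. Convexity gives $(\mu_j/\lambda)^k\ge\psi'(\lambda)$. Since $\psi$ is quadratic and bounded above,

$$\begin{aligned}\sum_{t\le T}x_{tj}(\mu_j/\lambda_{tj})^k&\ge\sum_{t\le T}\big[\psi(M_t(j))-\psi(C_t(j))\big]\\&\ge\sum_{t\le T}\big[\psi(C_t(j)+w_j)-\psi(C_t(j))\big]-O(1)=Tw_j+o(T).\end{aligned}$$

Averaging (8.1) and applying Jensen's inequality to the square gives $a(\mu)+b(\mu)^2\le1$. Theorem 6.2 completes the proof. □

To see the possible size of the improvement, let $W=\operatorname{diag}(1,\varepsilon)$ and $B=I$. Suppose a schedule probes the second mode a fraction $\nu$ of the time, along a subsequence. The first mode then has average error at least $\nu$. By the scalar case of (3.1), the second has average error at least $\varepsilon/(2\nu)-\varepsilon/2$. Every schedule therefore costs at least $\sqrt{2\varepsilon}-\varepsilon/2$, whereas the true floor is $\sqrt\varepsilon$. The ratio of these quantities tends to $\sqrt2$ as $\varepsilon\to0$.

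Computing (1.4) requires one diagonalization and the minimization of the convex function (4.2). For $n=2$, the frequencies are $0$ and $\pi$. For $n=3$, the arc between the two charges other than $q_j$ has length

$$2\operatorname{arccot}\frac{q_j}{\sqrt{q_1q_2+q_2q_3+q_3q_1}}.$$

## 9. Conclusions

For a complex random-walk channel with one pilot per step, the inequalities (3.5) constrain every training sequence, and tones at an electrostatic equilibrium attain both. This gives the optimal information rate at every power, the error floor for every weight, and the achievable error covariances up to the boundary. The eigenvector alignment that is optimal for a static channel generally fails to be optimal for tracking.

Three cases remain unresolved. For general $W$, the unweighted trace problem at intermediate power is solved only up to the factor in Theorem 6.2. For $\alpha<1$ and general $W$, only the bounds of Theorem 7.1 are proved. Several pilots per step with temporally colored interference, as in [6], are not treated.
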